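\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[subsection]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}}

\begin{document}

\title{An injectivity theorem for conditional laws of\\
McKean--Vlasov equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional law of a McKean--Vlasov equation with common noise is a
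function of the initial law and of the common noise path. We ask how much of
this input it retains at a single time. With additive nondegenerate noises and
a drift that is affine in the state, it retains only $d$ numbers from the path.

We prove that after any nonzero smooth compactly supported term is added to the
drift, it retains everything. In every dimension, for every initial law and
almost every path, the terminal conditional law determines both the initial law
and the whole path. Its restriction to a small open set is enough. For scalar
drifts with sigmoidal tails and Gaussian mixture initial laws, a second
argument recovers every continuous path.

It follows that no finite signature level suffices to represent the conditional
law, whatever network is placed on top of it, and that cylindrical networks of
one conditional law approximate every square integrable functional of the
initial law and the noise.
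\end{abstract}

\section{Introduction}

When the members of a large population share a random shock $W^0$, the state of
the population at time $T$ is the conditional law
$\mu_T=\mathcal L(X_T\mid\mathcal F_T^{W^0})$; see Carmona and Delarue
\cite{CD}. This state is a function $\Phi_T(\mu_0,w)$ of the initial law and of
the realized path $w$. Agram, Hmioui and Rems \cite{AHR} show that $\Phi_T$ can
be approximated through finitely many Fourier moments of $\mu_0$ and signature
coordinates of $w$. Their proof uses features which, in the limit, separate all
inputs. Sometimes far less is needed: their Ornstein--Uhlenbeck benchmarks see
$w$ only through $w_T$. In their double well benchmark, on the other hand, the
error falls as the signature level rises from one to four. This suggests a
question about the map itself. Which part of $(\mu_0,w)$ does a single
conditional law retain?

One expects most of it to be lost. The idiosyncratic noise smooths the
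population, and on the line we are asking one function of one variable to
determine two. We show that an arbitrarily small nonlinearity prevents any
loss. Consider, in $\R^d$,
\begin{equation}\label{eq:intro}
dX_t=\bigl[AX_t+c(\mu_t)+\beta(X_t)\bigr]dt+\sigma\,dB_t+\sigma_0\,dW^0_t ,
\end{equation}
with $\sigma,\sigma_0$ invertible. If $\beta=0$, then $\mu_T$ is a random
translate of a fixed measure. If $\beta\in C_c^\infty$ is not identically zero,
Theorem~\ref{thm:main} states that for every $\mu_0$ and almost every $w$,
\[
\Phi_T^{-1}\bigl(\{\Phi_T(\mu_0,w)\}\bigr)=\{(\mu_0,w)\},
\]
where the preimage is taken among all initial laws and all continuous paths.
For $d\ge2$ it suffices to know $\mu_T$ on one ball outside the convex hull of
$\supp\beta$, however small. The theorem also allows a general Lipschitz
interaction acting inside this convex hull.

There are two difficulties. The first is that the data concern one time only. We
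pass to a frame that follows the common noise. There the density solves a heat
equation outside a compact obstacle, the support of $\beta$, which moves along
the unknown path. Backward uniqueness in a half space then determines the
density far from the obstacle at all earlier times (Lemma~\ref{lem:back}).

The second is to locate the obstacle from this exterior density. One can
continue the density inwards as a solution of the heat equation, but the
continuation need not stop at the obstacle, and for some paths it does not
(Example~\ref{ex:rot}). Moreover, $\beta$ vanishes to infinite order at its edge
and may oscillate there, so no blow up argument is available. We prove that
along almost every Brownian path the continuation stops exactly at the edge
(Lemma~\ref{lem:edge}). Otherwise there would be two exceptional paths that
differ by a tent of size $\tau$. Their densities would be $e^{-\epsilon/\tau}$
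close near the edge, whereas the tent changes the density at order $\tau^2$.

The closest earlier results that we know of are of two kinds. In filtering,
Hazewinkel, Marcus and Sussmann \cite{HMS}, Chaleyat-Maurel and Michel
\cite{CM}, and Ocone and Pardoux \cite{OP} give conditions under which no finite
dimensional filter exists. They show that the conditional law is an infinite
dimensional object, but do not recover the observation path from it. In inverse
problems, Zhao \cite{Zhao} considers the recovery of a moving heat source from
final data. There the source enters additively, the initial state is zero, and
the orbit is $C^1$ with strictly monotone coordinates. Here the moving object is
a coefficient, the initial state is unknown, and the orbit is Brownian.
Theorem~\ref{thm:main} can also be compared with signature uniqueness
\cite{LQ,BGLY}: one conditional law separates Brownian paths as well as the full
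signature does.

Several tools are borrowed. Lemma~\ref{lem:back} is an elementary variant of the
theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS}. The Carleman weight
in Lemma~\ref{lem:carl} is of the type used in \cite{EKPV}, and the last step of
Theorem~\ref{thm:main} is the Dirichlet quotient argument of \cite{BT}. The plan
of identifying an obstacle by showing that the exterior solution cannot be
continued across it comes from corner scattering \cite{BPS,HSV} and its free
boundary version \cite{CV,SS}. Those works treat fixed obstacles whose contrast
does not vanish at the boundary. The main new ingredient is
Lemma~\ref{lem:edge}, in which the randomness of the motion replaces every
assumption on the shape of the obstacle and on the contrast.

The results are uniqueness statements, and no stability estimate is claimed.
They do not conflict with the approximation theorem of \cite{AHR}. They show
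that for \eqref{eq:intro} its features cannot be replaced by any that discard
information about the input.

Section~2 fixes the model and the moving frame. Section~3 proves the injectivity
theorem. Section~4 treats drifts such as $\tanh x$, which have no edge.
Section~5 draws the consequences for feature maps and discusses examples.

\section{Setting and notation}

We define the conditional law map, state the assumption on the drift, and
collect the standard facts that are used later.

\subsection{Spaces}

Fix $T>0$ and $d\ge1$. The space $\mathcal P_2(\R^d)$ carries the Wasserstein
distance $\mathcal W_2$. The space $\Omega^0=C_0([0,T];\R^d)$ of continuous paths
starting at zero carries the uniform norm and the Wiener measure $\mathbb P^0$.
The space of inputs is the Polish space
\[
\mathcal X:=\mathcal P_2(\R^d)\times\Omega^0 .
\]
A \emph{direction} is a vector $\omega\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.
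Once a direction is fixed we write $H_\rho:=\{y\in\R^d:\omega\cdot y>\rho\}$. The
positive constants $C$ and $\epsilon$ may change from line to line.

\subsection{The conditional law map}

Let $\sigma,\sigma_0$ be invertible $d\times d$ matrices, and let
$b:\R^d\times\mathcal P_2(\R^d)\to\R^d$ be Lipschitz. Lipschitz continuity in the
measure always refers to $\mathcal W_1$. For $(\mu_0,w)\in\mathcal X$ consider
\begin{equation}\label{eq:X}
dX_t=b(X_t,\mu_t)\,dt+\sigma\,dB_t+\sigma_0\,dw_t,\qquad \mu_t=\mathcal L(X_t),
\end{equation}
where $B$ is a Brownian motion independent of $X_0\sim\mu_0$. The process
$X-\sigma_0w$ solves an ordinary McKean--Vlasov equation with Lipschitz
coefficients. Hence \eqref{eq:X} has a unique solution, and
\[
\Phi_t(\mu_0,w):=\mu_t
\]
is continuous on $\mathcal X$ and depends on $w$ only through $w|_{[0,t]}$. At a
Brownian path $W^0$ independent of $(X_0,B)$, it is the conditional law of the
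state given $\mathcal F_t^{W^0}$. This is the map of \cite[Proposition~1]{AHR};
no rough path lift is needed because the noise is additive.

\begin{assumption}\label{ass}
The drift has the form
\[
b(x,\mu)=Ax+c(\mu)+\beta(x)+b_1(x,\mu).
\]
Here $A$ is a matrix, $c$ and $b_1$ are Lipschitz, and
$\beta\in C_c^\infty(\R^d;\R^d)$ is not identically zero. With $K$ the convex
hull of $\supp\beta$, there is a compact set $K^0\subset\operatorname{int}K$ such
that $b_1(x,\mu)=0$ for $x\notin K^0$.
\end{assumption}

This assumption is in force until the end of Section~3. The case $b_1=0$ already
contains the interaction $\int x'\mu(dx')-x$ used in the benchmarks of
\cite{AHR}.

\subsection{The moving frame}

Set
\begin{equation}\label{eq:frame}
z_t:=\int_0^te^{-sA}\bigl(c(\mu_s)\,ds+\sigma_0\,dw_s\bigr),\qquad
Y_t:=e^{-tA}X_t-z_t,
\end{equation}
where the $dw$ integral is defined by integration by parts. Then
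\begin{equation}\label{eq:Y}
dY_t=g(t,Y_t)\,dt+e^{-tA}\sigma\,dB_t,\qquad Y_0\sim\mu_0,
\end{equation}
where, with $\gamma(t,x):=e^{-tA}\beta(e^{tA}x)$,
\[
g(t,y)=\gamma(t,y+z_t)+e^{-tA}b_1\bigl(e^{tA}(y+z_t),\mu_t\bigr),\qquad
\mu_t=\mathcal L\bigl(e^{tA}(Y_t+z_t)\bigr).
\]
For every $(\mu_0,z)\in\mathcal X$, this is a McKean--Vlasov equation with
bounded Lipschitz drift. We write $p_t$ for the law of $Y_t$ and for its density.
It satisfies
\[
\partial_tp=L_tp-\dv(gp),\qquad
L_t:=\tfrac12\sum_{i,j}a_{ij}(t)\partial_i\partial_j,\qquad
a(t):=e^{-tA}\sigma\sigma^\top e^{-tA^\top}.
\]
We call $\partial_th=L_th$ the \emph{free equation}. The obstacle, its core and
its edge in the direction $\omega$ are
\[
K_t:=e^{-tA}K-z_t,\qquad K_t^0:=e^{-tA}K^0-z_t,\qquad
\ell(t):=\max_{y\in K_t}\omega\cdot y .
\]
Thus $p$ solves the free equation outside $K_t$, and $g(t,y)=\gamma(t,y+z_t)$
outside $K_t^0$. Finally, $\mathbb Q$ denotes the Gaussian law of
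$\int_0^\cdot e^{-sA}\sigma_0\,dW_s^0$ on $\Omega^0$. Its Cameron--Martin norm is
equivalent to $k\mapsto\|\dot k\|_{L^2}$.

The following facts are routine.

\begin{proposition}[Properties of the moving frame]\label{prop}\leavevmode
\begin{itemize}
\item[(a)] The map $(\mu_0,w)\mapsto(\mu_0,z)$ is continuous and injective on
$\mathcal X$. For fixed $\mu_0$, the law of $z$ under $\mathbb P^0$ is absolutely
continuous with respect to $\mathbb Q$.
\item[(b)] The measure $p_t$ is weakly continuous in $(t,\mu_0,z)$. If $Y,Y'$
solve \eqref{eq:Y} with the same $(Y_0,B)$ and with paths $z,z'$, then almost
surely
\begin{equation}\label{eq:gron}
|Y_t'-Y_t|\le C\int_0^t|z_s'-z_s|\,ds .
\end{equation}
\item[(c)] For $0<t\le T$, the density $p_t$ is positive almost everywhere and
bounded by $Ct^{-d/2}$, uniformly in $(\mu_0,z)$. It is smooth outside $K_t^0$
and real analytic outside $K_t$. Every solution of the free equation on an open
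set is smooth, and real analytic in $y$.
\end{itemize}
\end{proposition}

\begin{proof}
The pair $(\mu_0,z)$ determines the flow $(\mu_t)$ through \eqref{eq:Y}, and then
$w$ through \eqref{eq:frame}. Continuity follows from that of $\Phi_t$. The
process $W^0+\sigma_0^{-1}\int_0^\cdot c(\mu_s)\,ds$ is a Brownian motion plus an
adapted drift that is almost surely square integrable in time. Its law is
therefore absolutely continuous with respect to $\mathbb P^0$
\cite[Theorem~7.4]{LS}. This gives (a).

Part (b) follows from Gronwall's lemma, applied to $\|Y_t'-Y_t\|_{L^\infty}$ in
the case of \eqref{eq:gron}.

In (c), positivity follows from Girsanov's theorem, and the upper bound is
Aronson's estimate for a bounded drift \cite{Aronson}. Outside $K^0_t$ all
spatial derivatives of $g$ are bounded, so interior parabolic regularity gives
smoothness. For analyticity, cut off a free solution near a point and apply
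Duhamel's formula. The source then vanishes near that point, so the Gaussian
integrals converge for complex $y$ close to it.
\end{proof}

\section{Injectivity of the conditional law map}

The theorem rests on three lemmas. The first carries information backwards in
time, far from the obstacle. The second carries smallness sideways, into the
obstacle. The third shows that the edge of the obstacle can be seen from outside.
Throughout, $\chi_0$ is a smooth function equal to $0$ on $(-\infty,1]$ and to $1$
on $[2,\infty)$.

\begin{lemma}[Backward uniqueness in a half space]\label{lem:back}
Let $(q_t)_{0\le t\le T}$ be a weakly continuous family of signed measures with
bounded total variation that solves the free equation on $(0,T)\times H_\rho$. If
$q_T=0$ on $H_\rho$, then $q_t=0$ on $H_\rho$ for $0<t<T$.
\end{lemma}

\begin{proof}
Assume $\rho=0$, and put $\chi(y)=\chi_0(\omega\cdot y)$. Testing the equation
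against $\chi(y)e^{-i\xi\cdot y}$ and using $\chi q_T=0$ gives, for
$\xi\in\R^d$,
\[
\widehat{\chi q_t}(\xi)
=-\int_t^T\exp\Bigl(\frac12\int_t^sa(r)\xi\cdot\xi\,dr\Bigr)
\int\bigl(L_s\chi-i\,a(s)\nabla\chi\cdot\xi\bigr)e^{-i\xi\cdot y}\,q_s(dy)\,ds .
\]
The inner integral involves only the slab $1\le\omega\cdot y\le2$. Fix $t$ and a
real $\xi'\perp\omega$. Then $G(\zeta):=\widehat{\chi q_t}(\xi'+\zeta\omega)$
extends to an entire function with
\[
|G(\zeta)|\le C(1+|\zeta|)
\exp\bigl(C(\operatorname{Re}\zeta^2)_++C|\operatorname{Re}\zeta|
+2|\operatorname{Im}\zeta|\bigr).
\]
It is bounded on $\R$, because $\chi q_t$ is a finite measure.

On $\{|\operatorname{Im}\zeta|\ge|\operatorname{Re}\zeta|\}$ the function $G$ is
of exponential type. The rest of the plane consists of four sectors of opening
$\pi/4$, each with one side on $\R$. For a large $C'$ and the appropriate sign,
$G(\zeta)e^{\pm iC'\zeta}$ is bounded on both sides of such a sector. Its order
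is at most $2<4$, so it is bounded in the sector by the Phragm\'en--Lindel\"of
principle. Hence $G$ is of exponential type in $\mathbb C$.

An entire function of exponential type that is bounded on $\R$ and has type at
most $2$ along the imaginary axis satisfies
$|G(\zeta)|\le Ce^{2|\operatorname{Im}\zeta|}$ \cite[Theorem~6.2.4]{Boas}. By the
Paley--Wiener--Schwartz theorem, the image of $e^{-i\xi'\cdot y}\chi q_t$ under
$y\mapsto\omega\cdot y$ is supported in $[-2,2]$. Since $\xi'$ is arbitrary,
$q_t=0$ on $H_2$. Analyticity in $y$ extends this to $H_0$.
\end{proof}

\medskip\noindent\emph{Smallness over short times.}
Write $\|v\|_{J,(r_1,r_2)}$ for the $L^2$ norm of $v$ on
$J\times\{r_1<\omega\cdot y<r_2\}$. The point of the next estimate is that the
exponent in the cost of advancing a distance $\eta$ is proportional to $\eta^2$.

\begin{lemma}[Propagation of smallness]\label{lem:carl}
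There is a constant $C_0$, depending only on $a$, with the following property.
Let $0<\eta\le1$ and $\rho\in\R$. Let $J\subset(0,T)$ be an open interval of
length $\tau$ with middle third $J'$. Suppose that $v$ is a square integrable
solution of
\[
\partial_tv=L_tv-\dv(gv)\quad\text{on }J\times\{|\omega\cdot y-\rho|<5\eta\},
\]
where $g$ is a vector field with $|g|+|\nabla g|\le C_1$. If
$\tau\le\tau_0(a,\eta,C_1)$, then
\[
\|v\|_{J',(\rho-\eta,\rho)}\le
e^{C_0\eta^2/\tau}\|v\|_{J,(\rho,\rho+3\eta)}
+e^{-\eta^2/\tau}\|v\|_{J,(\rho-5\eta,\rho+5\eta)} .
\]
\end{lemma}

\begin{proof}
After a translation and a parabolic rescaling we may assume that $\eta=1$,
$\rho=0$ and $J=(0,\tau)$. This preserves the ellipticity of $a$ and does not
increase the bounds on $\dot a$, $g$ and $\nabla g$. Write $P=\partial_t-L_t$.

\step{Weight and cutoff}
Let $\theta:[0,1]\to[-1,5]$ be smooth, equal to $-1$ near the endpoints and to $5$
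on $[1/3,2/3]$. For a constant $\lambda_0\ge1$ chosen below, set
\[
\zeta=\omega\cdot y+\theta(t/\tau),\qquad \lambda=\lambda_0/\tau,\qquad
\phi=\lambda\zeta^2,\qquad
\chi=\chi_0(\zeta)\bigl(1-\chi_0(\omega\cdot y)\bigr).
\]
The function $\chi$ vanishes for $t/\tau$ near $0$ and $1$. On its support,
$1\le\zeta\le7$ and $-4\le\omega\cdot y\le2$. The $L^2$ theory of $P$, applied
twice with cutoffs in $(t,\omega\cdot y)$, shows that $f:=e^\phi\chi v$ has one
time derivative and two space derivatives in $L^2$. This justifies the
integrations by parts below.

\step{The Carleman inequality}
Put $Z=a\nabla\phi=2\lambda\zeta\,a\omega$ and
$V=\partial_t\phi+\frac12a\nabla\phi\cdot\nabla\phi$. Then
$e^\phi P(\chi v)=\mathcal Sf+\mathcal Af$, where
\[
\mathcal Sf=-L_tf-Vf,\qquad
\mathcal Af=\partial_tf+Z\cdot\nabla f+\tfrac12(\dv Z)f .
\]
Since $\dv Z$ does not depend on $y$,
\[
2\langle\mathcal Sf,\mathcal Af\rangle
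=\iint 2\lambda(a\omega\cdot\nabla f)^2-\tfrac12\dot a\nabla f\cdot\nabla f
+(\partial_tV+Z\cdot\nabla V)f^2 .
\]
With $a_\omega=a\omega\cdot\omega$, direct differentiation gives
\[
\partial_tV+Z\cdot\nabla V
=8\lambda^3a_\omega^2\zeta^2+8\lambda^2a_\omega\zeta\zeta_t
+2\lambda^2\dot a_\omega\zeta^2+2\lambda(\zeta_t^2+\zeta\zeta_{tt}).
\]
Here $|\zeta_t|\le C\lambda/\lambda_0$ and
$|\zeta_{tt}|\le C\lambda^2/\lambda_0^2$. We can therefore fix $\lambda_0$,
depending only on $a$, so that for $\tau\le1$ this expression is at least
$\epsilon\lambda^3$ on $\supp\chi$. Hence
\[
\|\mathcal Sf+\mathcal Af\|^2\ge
\|\mathcal Sf\|^2+\epsilon\lambda^3\|f\|^2-C\|\nabla f\|^2 .
\]
Since $|V|\le C\lambda^2$, pairing $\mathcal Sf$ with $\lambda f$ gives
$\lambda\|\nabla f\|^2\le C(\|\mathcal Sf\|^2+\lambda^3\|f\|^2)$. For small
$\tau$ it follows that
\begin{equation}\label{eq:carl}
\lambda^3\|f\|^2+\lambda\|\nabla f\|^2\le C\|e^\phi P(\chi v)\|^2 .
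\end{equation}

\step{Comparison of the weights}
We have $P(\chi v)=-\dv(g\chi v)+F$, where $|F|\le C\tau^{-1}(|v|+|\nabla v|)$
and $F$ is supported in
\[
\supp\chi\cap\bigl(\{\zeta\le2\}\cup\{1\le\omega\cdot y\le2\}\bigr).
\]
The term $|e^\phi\dv(g\chi v)|\le C(\lambda|f|+|\nabla f|)$ is absorbed by the
left side of \eqref{eq:carl} when $\tau$ is small. On the first part of $\supp F$
we have $\phi\le4\lambda$, and the energy estimate bounds the $L^2$ norm of
$\nabla v$ by $C\tau^{-1}\|v\|_{J,(-5,5)}$. On the second part we have
$\phi\le49\lambda$, and the bound is $C\tau^{-1}\|v\|_{J,(0,3)}$. On
$J'\times\{-1<\omega\cdot y<0\}$ we have $\chi=1$ and $\phi\ge16\lambda$.
Therefore
\[
\|v\|_{J',(-1,0)}\le C\tau^{-2}
\bigl(e^{33\lambda}\|v\|_{J,(0,3)}+e^{-12\lambda}\|v\|_{J,(-5,5)}\bigr),
\]
and the lemma holds with $C_0=34\lambda_0$.
\end{proof}

\medskip\noindent\emph{Visibility of the edge.}
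Call a pair $(\mu_0,z)\in\mathcal X$ \emph{silent} if its exterior density can be
continued across the edge during some time interval. Precisely, we require a
direction $\omega$, a nonempty open interval $I\subset(0,T)$, a number
$\rho_-<\inf_I\ell$, and a bounded solution $h$ of the free equation on
$I\times H_{\rho_-}$ such that
\[
h(t,\cdot)=p_t\quad\text{on }H_{\ell(t)},\qquad t\in I .
\]

\begin{lemma}[Brownian edges are not silent]\label{lem:edge}
The silent pairs are contained in an $F_\sigma$ set $\mathcal N\subset\mathcal X$
such that $\mathbb Q\{z:(\mu_0,z)\in\mathcal N\}=0$ for every $\mu_0$.
\end{lemma}

\begin{proof}
\emph{Reduction to countably many closed sets.}
Let $\Lambda=\max_t\|a(t)\|$. Since $K^0\subset\operatorname{int}K$, there is
$\delta_0>0$ such that $K_t^0\cap H_{\ell(t)-\delta_0}=\emptyset$ for all $t$, $z$
and $\omega$. For each rational $\delta\in(0,1)$ fix $\eta=\eta(\delta)>0$ with
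\begin{equation}\label{eq:eta}
\eta\le\delta,\qquad 6\eta\le\delta_0,\qquad
C_0\eta^2\le\frac{\delta^2}{96\Lambda}.
\end{equation}
Take a direction $\omega$, an open interval $I\subset(0,T)$ with rational
endpoints, rational numbers $r\in I$, $\rho\in\R$ and $\delta\in(0,1)$, and an
integer $N$. Let $\mathcal E$ be the set of pairs $(\mu_0,z)$ such that
\begin{itemize}
\item[(E1)] $\rho-\eta/2\le\ell(r)\le\rho$;
\item[(E2)] the restriction of $p$ to $I\times H_\rho$ extends to a solution $h$
of the free equation on $I\times H_{\rho-\delta}$ with $|h|\le N$.
\end{itemize}
The set $\mathcal E$ is closed, by Proposition~\ref{prop}(b) and weak$^*$
compactness of the extensions. Let $\mathcal N$ be the union of these countably
many sets. It contains every silent pair: choose $r\in I$, then
$\delta<\ell(r)-\rho_-$, then $\rho\in(\ell(r),\ell(r)+\eta/2)$, and shrink $I$
so that $\ell<\rho$ on $I$.

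Fix $\mu_0$ and one set $\mathcal E$, and put $E=\{z:(\mu_0,z)\in\mathcal E\}$. We
assume that $\mathbb Q(E)>0$ and derive a contradiction.

\step{Tent perturbations}
Let $k_\tau(t)=(\tau-|t-s_\tau|)_+$, where the centre is either $s_\tau=r$ or
$s_\tau=r+\tau$. The Cameron--Martin norm of $k_\tau\mathbf e_j$ is
$O(\sqrt\tau)$. For every Borel set $E'$, the Cameron--Martin formula and
approximation of $\mathbf 1_{E'}$ by continuous functions give
$\mathbb Q\{z\in E':z+k_\tau\mathbf e_j\notin E'\}\to0$ as $\tau\to0$.
Consequently,
\begin{equation}\label{eq:tent}
\text{for $\mathbb Q$ almost every $z\in E'$,}\quad
z+k_\tau\mathbf e_j\in E'\quad\text{along a sequence }\tau\to0 .
\end{equation}
This is the mechanism behind the locality of the Malliavin derivative.

\step{A first order identity}
Let $u^z=p_r(\cdot-z_r)$ be the density of $Y_r+z_r$, and write
$\gamma_r=\gamma(r,\cdot)$. The number
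\[
\ell_*:=\ell(r)+\omega\cdot z_r=\max_{x\in\supp\gamma_r}\omega\cdot x
\]
and the half space $O:=H_{\ell_*-\eta/2}$ do not depend on $z$. We claim that for
almost every $z\in E$,
\begin{equation}\label{eq:first}
\int(\nabla\psi\cdot\partial_j\gamma_r)\,u^z\,dx=0
\qquad\text{for all }\psi\in C_c^\infty(O),\ 1\le j\le d .
\end{equation}

Fix $j$, and take $z\in E$ satisfying \eqref{eq:tent} with $E'=E$ and
$s_\tau=r+\tau$. Let $\tau$ be a small member of the sequence, and use primes for
the objects attached to $z'=z+k_\tau\mathbf e_j$. Put $v=p'-p$ and
$J=(r+2\tau,r+3\tau)\subset I$, and keep the notation $J'$ for the middle third.
The two paths agree on $[0,r]$ and on $J$. We estimate $v$ on $J$ in two ways.

First, $p_r'=p_r$. Hence $h'-h$ vanishes at time $r$ on $H_\rho$, and by
analyticity on $H_{\rho-\delta}$. Fix $t\in J$ and $y\in H_\rho$. Let
$(\Xi_s)_{s\le t-r}$ be a continuous Gaussian martingale starting at zero with
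$d\langle\Xi\rangle_s=a(t-s)\,ds$. The process $(h'-h)(t-s,y+\Xi_s)$, stopped when
$\omega\cdot\Xi$ reaches $-\delta/2$, is a martingale bounded by $2N$. Its final
value is zero unless it has been stopped. Since $t-r\le3\tau$, we obtain
\[
|v|\le2N e^{-\delta^2/(24\Lambda\tau)}\quad\text{on }J\times H_\rho .
\]
Together with $\|v_t\|_{L^1}\le2$, this gives
$\|v\|_{J,(\rho,\infty)}\le Ce^{-\delta^2/(48\Lambda\tau)}$.

By (E1) and \eqref{eq:eta}, neither core meets $H_{\rho-5\eta}$ during
$[r,r+3\tau]$ when $\tau$ is small. On $J\times H_{\rho-5\eta}$ the two drifts
therefore both equal $\gamma(t,y+z_t)$, and Lemma~\ref{lem:carl} applies to $v$.
The norm of $v$ in $L^2(J\times\R^d)$ is bounded by Proposition~\ref{prop}(c).
The last condition in \eqref{eq:eta} now yields
\begin{equation}\label{eq:small}
\|v\|_{J',(\rho-\eta,\infty)}\le Ce^{-\epsilon/\tau}.
\end{equation}

Second, couple $Y$ and $Y'$ through the same $(Y_0,B)$. By \eqref{eq:gron},
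$|Y'-Y|\le C\tau^2$. The difference $\Delta_s:=g'(s,Y_s)-g(s,Y_s)$ is bounded by
$C\tau$, and for $t\in J$,
\[
Y_t'-Y_t=\int_r^t\Delta_s\,ds+O(\tau^3).
\]
Let $\psi\in C_c^\infty(O)$ and $\psi_1=\psi(\cdot+z_r)$. By (E1), $\psi_1$ is
supported in $H_{\rho-\eta}$. When $Y_s$ lies in this half space,
$\Delta_s=k_\tau(s)\,\partial_j\gamma(s,Y_s+z_s)+O(\tau^2)$. Using
$\E|Y_t-Y_s|=O(\sqrt\tau)$ and $\int k_\tau=\tau^2$, we find, uniformly in
$t\in J$,
\begin{align*}
\int\psi_1v_t\,dy=\E\bigl[\psi_1(Y_t')-\psi_1(Y_t)\bigr]
&=\int_r^t\E\bigl[\nabla\psi_1(Y_s)\cdot\Delta_s\bigr]\,ds+O(\tau^{5/2})\\
&=\tau^2\int(\nabla\psi\cdot\partial_j\gamma_r)\,u^z\,dx+o(\tau^2).
\end{align*}
By \eqref{eq:small}, the average of the left side over $J'$ is exponentially
small. This proves \eqref{eq:first}.

\step{Higher derivatives}
Suppose that $f\in C_c^\infty(\R^d)$ satisfies $\int fu^z=0$ for almost every
$z\in E$. Apply \eqref{eq:tent} to $E'=\{z\in E:\int fu^z=0\}$ with $s_\tau=r$. By
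\eqref{eq:gron}, $Y_r'+z_r'=Y_r+z_r+\tau\mathbf e_j+O(\tau^2)$, so
\[
0=\int f\,(u^{z'}-u^z)=\tau\int\partial_jf\,u^z+O(\tau^2).
\]
Thus $\int\partial_jf\,u^z=0$ for almost every $z\in E$. We iterate this, starting
from \eqref{eq:first} with $\psi$ in a countable dense subset of $C_c^\infty(O)$.
Since $\mathbb Q(E)>0$, there is one $z\in E$ for which all the resulting
identities hold. The density $u=u^z$ is smooth on $O$, and integration by parts
gives
\begin{equation}\label{eq:all}
\dv\bigl((\partial^\alpha u)\,\partial_j\gamma_r\bigr)=0\quad\text{on }O,
\qquad\text{for every multi-index $\alpha$ and every $j$.}
\end{equation}

\step{The contradiction}
Choose $x_*\in\supp\gamma_r$ with $\omega\cdot x_*=\ell_*$. Then $x_*\in O$. The
field $\gamma_r$ vanishes on half of every ball centred at $x_*$, but not on the
whole ball, so it is not constant on any such ball.

If $d=1$, then \eqref{eq:all} with $\alpha=0$ says that $u\,\partial_x\gamma_r$
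is constant on the half line $O$. It vanishes near infinity and $u>0$ almost
everywhere, so $\gamma_r$ is constant on $O$. This is a contradiction.

Let $d\ge2$. There are an index $j$ and points $x_i\to x_*$ with
$\partial_j\gamma_r(x_i)\ne0$. Normalize the vectors
$(\partial_j\gamma_r(x_i),\dv\partial_j\gamma_r(x_i))\in\R^{d+1}$ to unit length,
and let $(n,n_0)$ be a limit point. By \eqref{eq:all}, the function
$n\cdot\nabla u+n_0u$ vanishes to infinite order at $x_*$.

By analyticity, $u=h(r,\cdot-z_r)$ on $H_{\ell_*}$. The right side is analytic on
a half space containing $x_*$, because $\ell(r)>\rho-\delta$, and by continuity
both sides have the same Taylor series at $x_*$. Hence $n\cdot\nabla u+n_0u=0$ on
$H_{\ell_*}$. By analyticity again, this holds on the connected set
$\R^d\setminus e^{-rA}K$. Positivity of $u$ forces $n\ne0$. On each line parallel
to $n$ that misses $e^{-rA}K$, the function $u$ is then a multiple of a real
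exponential. It is integrable on almost every such line, so it vanishes there.
This contradicts positivity, and therefore $\mathbb Q(E)=0$.
\end{proof}

\begin{theorem}[Injectivity of the conditional law map]\label{thm:main}
Under Assumption~\ref{ass} there is a $G_\delta$ set
$\mathcal G\subset\mathcal X$ such that
\[
\mathbb P^0\{w:(\mu_0,w)\in\mathcal G\}=1
\qquad\text{for every }\mu_0\in\mathcal P_2(\R^d),
\]
and such that the following holds for all $(\mu_0,w)\in\mathcal G$ and
$(\tilde\mu_0,\tilde w)\in\mathcal X$.
\begin{itemize}
\item[(i)] If $\Phi_T(\tilde\mu_0,\tilde w)=\Phi_T(\mu_0,w)$, then
$\tilde\mu_0=\mu_0$ and $\tilde w=w$.
\item[(ii)] Let $U$ be an open set that meets every connected component of
$\R^d\setminus K$. If $b_1=0$, or if $\tilde\mu_0=\mu_0$, the same conclusion
holds when the two terminal laws agree only on $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of $(\mu_0,w)$ for which
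$(\mu_0,z)\notin\mathcal N$. By Lemma~\ref{lem:edge} and
Proposition~\ref{prop}(a), it is a $G_\delta$ set whose sections have full
measure. Take two inputs as in the statement whose terminal laws agree on $U$,
and use tildes for the objects attached to the second. By
Proposition~\ref{prop}(a), it suffices to prove that $\tilde z=z$ and
$\tilde\mu_0=\mu_0$.

\step{Alignment of the frames}
Set $\bar z=\tilde z-\tilde z_T+z_T$ and $\bar Y=\tilde Y+\tilde z_T-z_T$. The
density $\bar p$ of $\bar Y$ solves the free equation outside
$e^{-tA}K-\bar z_t$; let $\bar\ell(t)$ be the edge of this set. Since
$Y_T=e^{-TA}X_T-z_T$ and $\bar Y_T=e^{-TA}\tilde X_T-z_T$, agreement on $U$ and
analyticity give $p_T=\bar p_T$ outside $K_T$. Apply Lemma~\ref{lem:back} to
$p-\bar p$ in a half space that neither obstacle visits. By analyticity, in every
direction,
\begin{equation}\label{eq:ext}
p_t=\bar p_t\quad\text{on }H_{\max\{\ell(t),\bar\ell(t)\}},\qquad 0<t<T .
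\end{equation}

\step{Recovery of the path}
Suppose that $\bar z_r\ne z_r$ for some $r\in(0,T)$. Choose a direction with
$\omega\cdot\bar z_r>\omega\cdot z_r$, that is, $\bar\ell(r)<\ell(r)$. On a small
interval $I\ni r$ there is $\rho_-$ with $\sup_I\bar\ell<\rho_-<\inf_I\ell$. By
\eqref{eq:ext}, the function $h=\bar p$ shows that $(\mu_0,z)$ is silent, which is
excluded. Hence $\bar z=z$. At $t=0$ this gives $\tilde z_T=z_T$, so $\tilde z=z$
and $\tilde p=\bar p$. This settles (ii) when $\tilde\mu_0=\mu_0$.

Put $v=p-\tilde p$. By weak continuity, it remains to show that $v_t=0$ for
$0<t<T$.

\step{Recovery of the initial law when $b_1=0$}
Now $v$ solves $\partial_tv=L_tv-\dv(gv)$ in the whole space. By \eqref{eq:ext},
it vanishes on $(0,T)\times H_\rho$ for some $\rho$. Fix $t_0>0$.
Lemma~\ref{lem:carl} with $\eta=1$ gives
$\|v\|_{J',(\rho-1,\rho)}\le Ce^{-1/\tau}$ for every $J\subset(t_0,T)$ of small
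length $\tau$. A compact subinterval of $(t_0,T)$ is covered by $O(1/\tau)$ such
middle thirds. Letting $\tau\to0$ and then $t_0\to0$, we see that $v$ vanishes on
$(0,T)\times H_{\rho-1}$. Iteration gives $v=0$, which completes (ii).

\step{Recovery of the initial law in general}
In case (i) we have $v_T=0$. By \eqref{eq:ext} in all $2d$ directions, $v_t$ is
supported in a fixed cube. Hence
\[
\|g(t,\cdot)-\tilde g(t,\cdot)\|_\infty\le C\,\mathcal W_1(p_t,\tilde p_t)
\le C\|v_t\|_{L^2}.
\]
Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of
$H^{-1}(\R^d)$, and let $D_t=1-L_t$. This operator is symmetric, and
$\langle D_tv,v\rangle$ is comparable to $\|v\|_{L^2}^2$. On $[t_0,T]$, with
$t_0>0$, the function
\[
F:=\partial_tv+D_tv=v-\dv\bigl(gv+(g-\tilde g)\tilde p\bigr)
\]
therefore satisfies $|F|^2\le C\langle D_tv,v\rangle$. By the energy estimate,
$v\in L^2(t_0,T;H^1)\cap H^1(t_0,T;H^{-1})$.

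Suppose that $v_{t_0}\ne0$. As long as $v_t\ne0$, the quotient
$R=\langle D_tv,v\rangle/|v|^2\ge1$ satisfies
\[
|v|^2\dot R=\langle\dot D_tv,v\rangle-2|(D_t-R)v|^2
+2\langle(D_t-R)v,F\rangle\le CR|v|^2 .
\]
So $R$ stays bounded. Since $\frac{d}{dt}\log|v|^2\ge-CR$, the norm $|v_t|$ cannot
reach zero on $[t_0,T]$. This contradicts $v_T=0$ and proves (i).
\end{proof}

\section{Injectivity for sigmoidal drifts}

The preceding proof uses the edge of the nonlinearity and the randomness of the
path. Neither is essential to the phenomenon. In this section $d=1$, the drift may
be real analytic, and every continuous path is recovered from the exponential
moments of $\mu_T$.

The argument is modelled on Simon's proof of the local Borg--Marchenko theorem. It
uses the following fact \cite[Lemma~A.2.1]{Simon}: for $f\in L^1(0,l)$,
\begin{equation}\label{eq:laplace}
\int_0^lf(s)e^{-\lambda s}\,ds=O(e^{-\lambda l})\ \text{ as }\lambda\to+\infty
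\quad\Longrightarrow\quad f=0\text{ almost everywhere.}
\end{equation}

\begin{theorem}[Recovery of every continuous path]\label{thm:sig}
Let $b(x,\mu)=Ax+c(\mu)+\beta(x,\mu)$, with $c$ and $\beta$ Lipschitz. Assume that
for some $\theta\ne0$ and $0<\kappa<\kappa'$,
\begin{equation}\label{eq:tail}
|\beta(x,\mu)-\theta e^{-\kappa x}|\le Ce^{-\kappa'x}
\qquad\text{for all }x\in\R,\ \mu\in\mathcal P_2(\R).
\end{equation}
Let $\mu_0$ be a finite Gaussian mixture whose largest component variance
$s_0^2>0$ satisfies $\sigma^2+As_0^2\ge0$. Then $w\mapsto\Phi_T(\mu_0,w)$ is
injective on $\Omega^0$.
\end{theorem}

The variance condition is automatic when $A\ge0$, and in particular for bounded
drifts.

\begin{proof}
Define $z$ and $Y$ by \eqref{eq:frame}, so that
$dY_t=e^{-tA}(\beta(X_t,\mu_t)\,dt+\sigma\,dB_t)$. Among the distinct components of
variance $s_0^2$, let $m$ be the largest mean and $p_*>0$ the corresponding
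weight. Set
\[
\Sigma_t=s_0^2+\sigma^2\int_0^te^{-2sA}\,ds,\qquad
Z_t^\lambda=e^{\lambda(Y_t-m)-\lambda^2\Sigma_t/2},\qquad
M_t(\lambda)=\E Z_t^\lambda,\qquad \alpha(t)=e^{tA}\Sigma_t .
\]
The variable $\sup_t|Y_t|$ has Gaussian tails, so all expectations below are
finite. We have $\alpha(0)=s_0^2$, $\dot\alpha(0)=\sigma^2+As_0^2$ and
$\ddot\alpha=A^2\alpha$. Hence $\dot\alpha>0$ on $(0,T]$.

\step{Asymptotics of the exponential moments}
It\^o's formula and completion of the square give, for $k>0$ and $k_t=ke^{tA}$,
\begin{align}
\partial_tM_t(\lambda)&=\lambda e^{-tA}\,\E\bigl[\beta(X_t,\mu_t)Z_t^\lambda\bigr],
\label{eq:M1}\\
\E\bigl[e^{-kX_t}Z_t^\lambda\bigr]&=
e^{-k_t(z_t+m)+k_t^2\Sigma_t/2}\,e^{-\lambda k\alpha(t)}\,M_t(\lambda-k_t).
\label{eq:M2}
\end{align}
Also $M_0(\lambda)=p_*+O(e^{-\epsilon\lambda})$ as $\lambda\to+\infty$. Let
$M^*(\lambda)$ be the supremum of $M_t(\lambda')$ over $t\le T$ and
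$0\le\lambda'\le\lambda$. For large $\lambda$, \eqref{eq:tail}, \eqref{eq:M1} and
\eqref{eq:M2} give
\[
|M_t(\lambda)-M_0(\lambda)|\le C\lambda e^{-\lambda\kappa s_0^2}M^*(\lambda).
\]
The factor in front of $M^*(\lambda)$ is eventually below $1/2$, so $M^*$ is
bounded. It follows that $M_t(\lambda)=p_*+O(e^{-\epsilon\lambda})$ uniformly in
$t$. Substituting this into \eqref{eq:M1} and \eqref{eq:M2}, we obtain, again
uniformly in $t$,
\begin{equation}\label{eq:M3}
\partial_tM_t(\lambda)=\lambda e^{-\lambda\kappa\alpha(t)}
\bigl(f(t)+O(e^{-\epsilon\lambda})\bigr),\qquad
f(t)=p_*\theta\,e^{-tA-\kappa_t(z_t+m)+\kappa_t^2\Sigma_t/2},
\end{equation}
where $\kappa_t=\kappa e^{tA}$. The value $f(t)$ determines $z_t$.

\step{Continuation in time}
Suppose that $w$ and $\tilde w$ give the same terminal law. Then
$e^{\lambda z_T}M_T(\lambda)=e^{\lambda\tilde z_T}\tilde M_T(\lambda)$. Both $M_T$
and $\tilde M_T$ tend to $p_*$, so $z_T=\tilde z_T$ and $M_T=\tilde M_T$.

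Let $t_*$ be the largest time such that $w=\tilde w$ on $[0,t_*]$, and suppose
that $t_*<T$. By causality, $M_{t_*}=\tilde M_{t_*}$. Integrating \eqref{eq:M3}
over $[t_*,T]$ for both paths gives
\[
\int_{t_*}^T\bigl(f(t)-\tilde f(t)\bigr)
e^{-\lambda\kappa(\alpha(t)-\alpha(t_*))}\,dt=O(e^{-\epsilon\lambda}).
\]
Substitute $s=\kappa(\alpha(t)-\alpha(t_*))$ and apply \eqref{eq:laplace} with a
small $l\le\epsilon$. We find that $z=\tilde z$ on $[0,t_1]$ for some $t_1>t_*$.
The equation for $Y$ is a Lipschitz McKean--Vlasov equation determined by $z$, so
$\mu_t=\tilde\mu_t$ on $[0,t_1]$. Then $w=\tilde w$ on $[0,t_1]$ by
\eqref{eq:frame}, contrary to the choice of $t_*$.
\end{proof}

\section{Consequences and examples}

We return to the architecture of \cite{AHR}. Let $\nu$ be any probability measure
on $\mathcal P_2(\R^d)$, and put $\mathbf P=\nu\otimes\mathbb P^0$. A map on
$\mathcal X$ is \emph{essentially injective} if it is injective on a Borel set of
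full $\mathbf P$ measure. We use the Lusin--Souslin theorem: an injective Borel map
between standard Borel spaces sends Borel sets to Borel sets
\cite[Section~15.A]{Kechris}.

\subsection{Feature maps and cylindrical networks}

As in \cite{AHR}, $E_L(\mu)$ denotes the first $L$ Fourier moments of $\mu$ in an
enumeration of the rational frequencies, and $S_M(w)$ is the Stratonovich
signature of $t\mapsto(t,w_t)$ truncated at level $M$.

\begin{corollary}[Converse approximation and necessity of the features]\label{cor}
Under Assumption~\ref{ass} the following statements hold.
\begin{itemize}
\item[(a)] The cylindrical networks $\Psi(E_L(\mu_T))$, with $L\in\mathbb N$ and
$\Psi$ a feedforward network with a given bounded nonconstant continuous
activation, are dense in $L^2(\mathbf P)$.
\item[(b)] If a Borel feature map $\Gamma:\mathcal X\to\R^N$, where
$N\le\infty$, satisfies
\[
\inf_{\widehat N\text{ Borel}}\int
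\min\bigl\{1,\mathcal W_2(\Phi_T,\widehat N\circ\Gamma)\bigr\}\,d\mathbf P=0,
\]
then $\Gamma$ is essentially injective. For $\Gamma=(E_L(\mu_0),S_M(w))$ the
infimum is positive, for all $L$ and $M$.
\item[(c)] For each $\mu_0$, the random measure $\mu_T$ generates
$\mathcal F_T^{W^0}$ up to null sets. Distinct initial laws give mutually singular
distributions of $\mu_T$.
\end{itemize}
\end{corollary}

\begin{proof}
The Fourier moments of $\mu_T$ separate the points of $\mathcal G$. By the
Lusin--Souslin theorem they generate its Borel $\sigma$-field. Martingale
convergence and the density of such networks in $L^2$ of any finite measure on
$\R^L$ \cite{Hornik} give (a). The same theorem gives the first claim in (c). It
also shows that the images under $\Phi_T$ of the sections of $\mathcal G$ are
disjoint Borel sets, which gives the second.

If the infimum in (b) is zero, some sequence $\widehat N_i\circ\Gamma$ converges to
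$\Phi_T$ on a set of full measure. On the intersection of this set with
$\mathcal G$, equal features imply equal terminal laws, and hence equal inputs.

By Fubini's theorem, it remains to show that $S_M$ is not injective on any set of
full Wiener measure. Let $n$ exceed the number of coordinates of $S_M$. Write
$W^0=W^\perp+\sum_{i\le n}\xi_ik_i$, where the $k_i$ are orthonormal in the
Cameron--Martin space and $\xi$ is a standard Gaussian vector independent of
$W^\perp$. The truncated signatures of the dyadic interpolations of $W^0$ are
polynomials of degree at most $M$ in $\xi$, and they converge almost surely to
$S_M$. So for almost every $W^\perp$, the map $\xi\mapsto S_M$ agrees almost
everywhere with a polynomial. On some nonempty open set this polynomial has
constant rank less than $n$. There it is a projection in suitable smooth
coordinates, so it is not injective on any set of full Lebesgue measure.
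\end{proof}

Compact support of $\beta$ can be removed at the price of a genericity statement.

\begin{corollary}[Generic rapidly decaying drifts]
Fix $A$ and Lipschitz maps $c$ and $b_1$, where $b_1$ vanishes for $x$ outside a
compact set. The fields $\beta$ for which $\Phi_T$ is essentially injective form a
dense $G_\delta$ subset of the Schwartz space $\mathcal S(\R^d;\R^d)$.
\end{corollary}

\begin{proof}
Let $(f_i)$ be bounded Borel functions that separate the points of $\mathcal X$,
and put
\[
R_i(\beta)=\inf_{F\in C_b(\mathcal P_2(\R^d))}
\|f_i-F\circ\Phi_T^\beta\|_{L^2(\mathbf P)} .
\]
By the Lusin--Souslin theorem, $\Phi_T^\beta$ is essentially injective exactly when
all $R_i(\beta)$ vanish. For each input, $\Phi_T^\beta$ is continuous in $\beta$.
Thus each $R_i$ is an infimum of continuous functions, and its zero set is a
$G_\delta$. The fields that satisfy Assumption~\ref{ass} are dense, and
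Theorem~\ref{thm:main} applies to them.
\end{proof}

\subsection{Benchmark models}

\begin{example}[Affine drift]
If $\beta=b_1=0$, then $Y$ does not depend on the path, and $\mu_T$ is the
translate of a fixed measure by $e^{TA}z_T$. The Ornstein--Uhlenbeck benchmarks of
\cite{AHR} have this form. For the class \eqref{eq:intro} with
$\beta\in C_c^\infty$, Theorem~\ref{thm:main} therefore gives a complete
alternative. The conditional law retains $d$ numbers from the path if $\beta=0$,
and the whole path otherwise.
\end{example}

\begin{example}[Double well models]
Let $m(\mu)$ be the mean of $\mu$, and let $\vartheta\ge0$.
Theorem~\ref{thm:main} covers the double well drift
$x-x^3+\vartheta(m(\mu)-x)$ of \cite{AHR} once the cubic term is smoothly switched
off outside an interval, which may be arbitrarily large. Theorem~\ref{thm:sig}
covers the analytic double well $-x+2\tanh x+\vartheta(m(\mu)-x)$ when
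$s_0^2\le\sigma^2/(1+\vartheta)$, because $\tanh x=1-2e^{-2x}+O(e^{-4x})$. It covers
the drifts $\pm\tanh x+c(\mu)$ for every finite mixture of nondegenerate Gaussians.
\end{example}

\begin{example}[An invisible rotation]\label{ex:rot}
Let $d=3$, $\sigma=\sigma_0=I$, $\mu_0=\mathcal N(0,I)$, and
\[
b(x,\mu)=\beta(x)=\psi(|x|^2)\,(-x_2,x_1,0),\qquad 0\ne\psi\in C_c^\infty(0,\infty).
\]
If $w$ moves along the third axis, then $\mu_t=\mathcal N(w_t,(1+t)I)$. Indeed,
$\beta$ is divergence free and tangent to the level sets of this density. All such
paths with the same endpoint give the same terminal law. So the exceptional set in
Theorem~\ref{thm:main} cannot be removed in general. The theorem also fails for a
scalar common noise acting along this axis, so the invertibility of $\sigma_0$
cannot simply be dropped.
\end{example}

\medskip\noindent\emph{Scope of the results.}
Both theorems concern additive noise, so the multiplicative benchmark of
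\cite{AHR} is not covered. Both also read the past from the tails of $\mu_T$. A
superlinear confining drift, such as the untruncated cubic, brings particles back
from infinity in finite time, and we do not know whether the conditional law
determines the path in that case.

\end{document}
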